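\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\ex}{\mathbb E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bF}{\mathbf F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dif}{\,\mathrm d}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}

\title{Optimal Agnostic Density Estimation\\in All Regular Divergences at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

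\begin{document}

\maketitle

\begin{abstract}
We study density estimators that compete with the best of $N$ candidates without any assumption on the source of the data. Existing estimators with sharp guarantees are each built for one measure of error. We show that this measure need not be chosen in advance. Call a divergence regular if it obeys the data processing inequality and is uniformly continuous. For every pair of regular divergences, one to judge the estimate and one to judge the candidates, we identify the best possible oracle inequality. We then construct a single estimator that satisfies all of these inequalities simultaneously with probability $1-\delta$, up to a perturbation of Hellinger size $O(\sqrt{(\ln(N/\delta)+\ln^2 n)/n})$ after $n$ observations. For instance, up to a remainder of this order, its total variation error is at most $2\,\opt-\opt^2$, while its Hellinger error is at most $\sqrt2$ times that of the (possibly different) best candidate in Hellinger distance. The estimator runs online, and its guarantees hold for arbitrarily dependent data.
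\end{abstract}

\section{Introduction}

We study agnostic density estimation, also known as hypothesis selection or aggregation of densities (see \citealt{DL01}). The learner is given candidate distributions $F^1,\dots,F^N$ and a sample from an unknown distribution $P$. It must output an estimate whose distance to $P$ is not much larger than $\opt$, the distance from $P$ to the nearest candidate. A guarantee of this kind is called an oracle inequality.

For total variation, the estimator of \citet{Yatracos85} has error $3\,\opt$ plus a vanishing remainder. \citet{BKM19} lowered the factor to $2$, which is optimal by a construction of \citet{CDSS14}. After further progress by \citet{BBEKM21}, the factor $2$ is now attainable with the optimal sample size and in nearly linear time \citep{AACSSZ26}; see also \citet{KST26} and \citet{Zou26}. A parallel line of work uses the Hellinger distance, in which the squared error can decay at the fast rate $\ln N/n$. It includes the T-estimators of \citet{Birge06}, the $\rho$-estimators of \citet{BBS17}, and recent work by \citet{MBS25} and \citet{CL26}.

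These methods are tailored to their loss. \citet{BKM19} ask what can be achieved for other divergences. \citet{Baraud21} gives a recipe that produces a separate estimator for each of several losses, and finds that the choice matters: his total variation estimator can be more robust than a $\rho$-estimator, but it can also converge more slowly. An estimate, however, is often put to uses that are unknown when it is computed. This raises the question of whether the trade-off between losses is real, or whether one estimator can be best for all of them.

In this paper we show that there is no trade-off. We allow every divergence that obeys the data processing inequality and is uniformly continuous. This covers all bounded $f$-divergences, and also criteria that are not integrals, such as maxima of several of them. We allow the estimate and the candidates to be judged by different divergences, and the bound to be any function of $\opt$. In this generality we determine the best possible oracle inequality, and we give one estimator that attains it for all pairs of divergences at once (Theorems~\ref{thm:main} and~\ref{thm:lower}). To our knowledge, simultaneous optimality was not known even for total variation and Hellinger distance. For total variation alone, the result sharpens the bound $2\,\opt$ to the exact curve $2\,\opt-\opt^2$.

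The estimator aims at a calibration property: for every candidate, the likelihood ratio of the candidate to the estimate should be stochastically no larger under the truth than under the estimate. Calibration is also the route to loss-oblivious guarantees in supervised learning \citep{GKRSW22}, and \citet{GRSW22} use calibrated partitions to compute importance weights. In supervised learning, however, the losses are averages that can be estimated from data, whereas our divergences cannot be estimated at any uniform rate. We enforce calibration by defensive forecasting \citep{VTS05} with a second-order regret bound. To obtain a fast rate from this bound we combine it with a Bernstein condition, using the technique of \citet{GSvE14} and \citet{KGvE16}. The condition is not an assumption here. We show that it always holds for a test that detects the calibration error up to a constant factor.

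Section~\ref{sec:setup} describes the two settings and the class of divergences, and states the main result. Section~\ref{sec:examples} works out what it says in a number of cases. The estimator and its analysis are in Section~\ref{sec:proof}, and the matching lower bound is proved in Appendix~\ref{app:lower}.

\section{Setup}\label{sec:setup}

\subsection{Batch Setting}\label{sec:batch}

Let $\cY$ be a measurable space with a $\sigma$-finite measure $\mu$. There are finitely or countably many candidates $F^k$, with densities $f^k$ and prior weights $\pi^k>0$ that sum to one. For $N$ candidates one may take $\pi^k=1/N$. The learner sees $y_1,\dots,y_n$ drawn i.i.d.\ from an arbitrary distribution $P$, and outputs a distribution $\hat Q$, which need not be a candidate. We write
\[
\TV(P,Q)=\tfrac12\|P-Q\|_1
\qquad\text{and}\qquad
h(P,Q)^2=\int\bigl(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ}\bigr)^2
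\]
for the total variation and Hellinger distances. They satisfy $h^2/2\le\TV\le h$.

\subsection{Online Setting}\label{sec:online}

Our estimator is most naturally described in the following more general protocol. In each round $t=1,\dots,n$, every candidate $k$ announces a distribution $F_t^k$ with density $f_t^k$. The learner then announces a distribution $Q_t$ with density $q_t$, and the outcome $y_t$ is revealed. Let $\cG_{t-1}$ be the $\sigma$-algebra of everything that happens before $y_t$ is drawn, and let $P_t$ be the conditional distribution of $y_t$ given $\cG_{t-1}$. Both $P_t$ and $F_t^k$ may depend on the past in any measurable way.

To judge the run as a whole, we stack the rounds into distributions on $\Omega=\{1,\dots,n\}\times\cY$:
\[
\bP=\frac1n\sum_{t=1}^n\delta_t\otimes P_t,\qquad
\bQ=\frac1n\sum_{t=1}^n\delta_t\otimes Q_t,\qquad
\bF^k=\frac1n\sum_{t=1}^n\delta_t\otimes F_t^k .
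\]
An $f$-divergence between stacked distributions is the average of the per-round divergences. In the batch setting $P_t=P$ and $F^k_t=F^k$, and we output $\hat Q=\frac1n\sum_tQ_t$.

\subsection{Regular Divergences and Calibrated Triples}

A divergence $D$ assigns a real number to every pair of distributions on a common measurable space, with $D(P,P)=0$. We impose two requirements.

\begin{condition}\label{cond:regular}
A divergence $D$ is \emph{regular} if
\begin{enumerate}
\item (Data processing). $D(PW,QW)\le D(P,Q)$ for every Markov kernel $W$.
\item (Continuity). There is a finite nondecreasing function $m_D$, with $m_D(x)\to0$ as $x\to0$, such that
$|D(P,Q)-D(P',Q')|\le m_D\bigl(h(P,P')+h(Q,Q')\bigr)$.
\end{enumerate}
\end{condition}

We do not assume convexity, symmetry or a triangle inequality. Both $\TV$ and $h$ are regular with $m_D(x)=x$. The best possible oracle inequality turns out to be determined by the following finite objects.

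\begin{definition}\label{def:calibrated}
A triple $(P,Q,F)$ of distributions on a finite set is \emph{calibrated} if the set can be partitioned into cells such that, for every cell $C$,
\[
P(C)=Q(C)
\qquad\text{and}\qquad
F(C)\,Q(z)=Q(C)\,F(z)\quad\text{for all $z\in C$}.
\]
The \emph{frontier} of two regular divergences $D$ and $D'$ is the nondecreasing function
\[
\omega_{D,D'}(x)=\sup\bigl\{D(P,Q) : (P,Q,F)\text{ is calibrated and }D'(P,F)\le x\bigr\},
\qquad x\ge0 .
\]
\end{definition}

In words, $Q$ arises from $F$ by rescaling each cell to its true probability. The frontier measures the largest error that can remain after such a correction.

\subsection{Main Result}

Our algorithm, the \emph{Staircase forecaster}, is defined in Section~\ref{sec:algorithm}. It depends on $n$, on the prior and on the candidates, but not on any divergence. For $\delta\in(0,1)$ let
\begin{equation}\label{eq:eps}
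K_k=\ln\frac1{\pi^k\delta}+(4+\log_2n)\ln(n+2)
\qquad\text{and}\qquad
\epsilon_k=10\sqrt{\frac{K_k}{n}} .
\end{equation}

\begin{theorem}\label{thm:main}
In the online setting, with probability at least $1-\delta$, the Staircase forecaster satisfies
\begin{align}
D(\bP,\bQ)&\le\omega_{D,D'}\bigl(D'(\bP,\bF^k)+m_{D'}(\epsilon_k)\bigr)+m_D(\epsilon_k),\label{eq:main}\\
D(\bQ,\bF^k)&\le D(\bP,\bF^k)+m_D(\epsilon_k),\label{eq:closer}
\end{align}
simultaneously for all candidates $k$ and all regular divergences $D$ and $D'$. In the batch setting the same holds with $(P,\hat Q,F^k)$ in place of $(\bP,\bQ,\bF^k)$.
\end{theorem}

Inequality~\eqref{eq:closer} says that no candidate is further from the estimate than from the truth. For total variation this is the property from which \citet{BKM19} derive their factor $2$. The frontier in \eqref{eq:main} cannot be lowered, even by an estimator that is designed for a single pair $(D,D')$ and may use any number of samples.

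\begin{theorem}\label{thm:lower}
Let $D$ and $D'$ be regular, $x\ge0$ and $\zeta>0$. There is a finite set of candidate densities on $[0,1)$ with the following property. For every $n$ and every (possibly randomized) batch estimator, there is a distribution $P$ with $\min_kD'(P,F^k)\le x+\zeta$ under which
\[
D(P,\hat Q)\ge\omega_{D,D'}(x)-\zeta
\qquad\text{with probability at least $1-\zeta$.}
\]
\end{theorem}

Together, the two theorems say that the Staircase forecaster inherits every oracle inequality that any method can offer for general finite classes.

\begin{corollary}\label{cor:complete}
Let $D$ and $D'$ be regular, and let $g$ be continuous and nondecreasing. Suppose that for every finite set of candidates and every $\zeta>0$ there are a sample size and an estimator that, for every $P$, achieve $D(P,\hat Q)\le g(\min_kD'(P,F^k))+\zeta$ with probability at least $1/2$. Then $\omega_{D,D'}\le g$, so \eqref{eq:main} holds with $g$ in place of $\omega_{D,D'}$.
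\end{corollary}

\begin{proof}
Take the candidates from Theorem~\ref{thm:lower} with $\zeta<1/2$. The two events intersect, so $\omega_{D,D'}(x)-\zeta\le g(x+\zeta)+\zeta$. Now let $\zeta\to0$.
\end{proof}

This generality costs little data. With $N$ candidates and a uniform prior, $\epsilon_k\le\epsilon$ holds for
\[
n=O\left(\frac{\ln(N/\delta)+\ln^2(1/\epsilon)}{\epsilon^2}\right).
\]
For $\TV$ and $h$, order $\ln N/\epsilon^2$ samples are needed even if $P$ is one of the candidates, by Assouad's lemma (see \citealt{DL01}). So the only excess is the additive $\ln^2(1/\epsilon)$. Estimators specialized to total variation avoid this term, and are also faster to compute \citep{AACSSZ26}.

The best $k$ in \eqref{eq:main} may depend on the divergence, which is why no rule that selects a candidate can have such a guarantee. Take $P=(\frac12,\frac12,0)$, $F^1=(\frac{1-s^3}2,\frac{1-s^3}2,s^3)$ and $F^2=(\frac12+s^2,\frac12-s^2,0)$ with $s$ small. The total variation errors are $s^3$ and $s^2$, while the squared Hellinger errors are of order $s^3$ and $s^4$. Either choice loses a factor of order $1/s$ in one of the two.

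\section{Examples}\label{sec:examples}

To apply Theorem~\ref{thm:main} it suffices to prove an inequality for calibrated triples, which usually takes a few lines. All guarantees in this section hold together, on the event of Theorem~\ref{thm:main}. For tightness we use the following triple, with parameters $a,b\in[0,1]$ and cells $\{1,2\}$ and $\{3,4\}$:
\begin{equation}\label{eq:triple}
P=(b,\,0,\,1-b,\,0),\quad
Q=(ab,\,(1-a)b,\,0,\,1-b),\quad
F=(a,\,1-a,\,0,\,0).
\end{equation}

\subsection{Batch Setting: Total Variation, Precision and Recall}

For $\gamma>0$ define the overlap $O_\gamma(P,F)=\int\min\{\mathrm dP,\gamma\,\mathrm dF\}$, so that $O_1=1-\TV$. The divergence $\min\{1,\gamma\}-O_\gamma$ is regular, with modulus $\max\{1,\gamma\}\,x$.

\begin{lemma}\label{lem:overlap}
Every calibrated triple satisfies $O_1(P,Q)\ge O_\gamma(P,F)^2/\gamma$.
\end{lemma}

\begin{proof}
For a cell $C$ let $o_C=\sum_{z\in C}\min\{P(z),\gamma F(z)\}$. Then $o_C\le\min\{Q(C),\gamma F(C)\}$. If $o_C>0$, proportionality of $Q$ and $F$ gives
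\[
\sum_{z\in C}\min\{P(z),Q(z)\}\ge o_C\min\Bigl\{1,\frac{Q(C)}{\gamma F(C)}\Bigr\}\ge\frac{o_C^2}{\gamma F(C)} .
\]
Sum over these cells and apply Cauchy--Schwarz.
\end{proof}

Following \citet{SBLBG18}, say that $F$ has precision $a>0$ and recall $b>0$ if $F\ge aG$ and $P\ge bG$ for some distribution $G$. In that case $O_{b/a}(P,F)\ge b$. Theorem~\ref{thm:main} and Lemma~\ref{lem:overlap} with $\gamma=b/a$ therefore give
\begin{equation}\label{eq:pr}
\TV(P,\hat Q)\le1-ab+3\epsilon_k
\end{equation}
whenever $F^k$ has precision $a$ and recall $b$. The triple \eqref{eq:triple} shows that $1-ab$ is optimal. Every candidate has $a=b=1-\TV(P,F^k)$. Hence $\omega_{\TV,\TV}(x)=2x-x^2$ on $[0,1]$, and
\[
\TV(P,\hat Q)\le2\TV(P,F^k)-\TV(P,F^k)^2+3\epsilon_k .
\]
Under Huber contamination, $P=(1-x)F^k+xH$, we can take $a=1$ and $b=1-x$, and the bound improves to $x+3\epsilon_k$. The same bound holds if $P$ is $F^k$ conditioned on an event of probability $1-x$. The estimator is told neither the amount nor the type of misspecification.

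\subsection{Batch Setting: Hellinger and R\'enyi Divergences}

For $\alpha\in(0,1)$ let $\rho_\alpha(P,Q)=\int(\mathrm dP)^\alpha(\mathrm dQ)^{1-\alpha}$. The R\'enyi divergence of order $\alpha$ is $\frac1{\alpha-1}\ln\rho_\alpha$.

\begin{lemma}\label{lem:renyi}
Every calibrated triple satisfies $\rho_\alpha(P,Q)\ge\rho_\alpha(P,F)^{1/\alpha}$. Equality holds for \eqref{eq:triple} with $a=1$.
\end{lemma}

\begin{proof}
Let $\rho_C$ be the contribution of the cell $C$ to $\rho_\alpha(P,Q)$. By H\"older's inequality $\rho_C\le Q(C)$. Cells with $Q(C)=0$ contribute nothing to $\rho_\alpha(P,F)$. The others contribute $(F(C)/Q(C))^{1-\alpha}\rho_C\le F(C)^{1-\alpha}\rho_C^\alpha$. Summing and using H\"older's inequality again gives $\rho_\alpha(P,F)\le\rho_\alpha(P,Q)^\alpha$. For \eqref{eq:triple} with $a=1$ both sides equal $b^\alpha$.
\end{proof}

So the optimal factor for R\'enyi divergence is $1/\alpha$, and it is attained for all orders together. The case $\alpha=1/2$ gives $\omega_{h,h}(x)^2=2x^2-x^4/2$ on $[0,\sqrt2]$, and therefore
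\[
h(P,\hat Q)\le\sqrt2\,h(P,F^k)+3\epsilon_k .
\]
In particular, the squared error has the fast rate $K_k/n$ when $P=F^k$.

\subsection{Batch Setting: General $f$-Divergences}

A bounded $f$-divergence can be written as
\[
D_\phi(P,Q)=\int\phi\Bigl(\frac{\mathrm dP}{\mathrm d(P+Q)}\Bigr)\dif(P+Q),
\]
where $\phi$ is convex and continuous on $[0,1]$ and $\phi(1/2)=0$. An example is $1-\rho_\alpha$. If $\phi$ is Lipschitz, then $D_\phi$ is Lipschitz in total variation. A general $\phi$ is a uniform limit of Lipschitz ones, so every $D_\phi$ is regular. Our two theorems then show that all finite classes can be learned with factor $c$ if and only if $D_\phi(P,Q)\le cD_\phi(P,F)$ for all calibrated triples, and that the Staircase forecaster achieves this factor whenever any method does.

Kullback--Leibler divergence is not regular. A small amount of smoothing nevertheless adds it to the list, with leading constant one. The proof is in Appendix~\ref{app:kl}.

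\begin{proposition}\label{prop:kl}
Let $n\ge2$ and $Q_t'=(1-\frac1n)Q_t+\frac1n\sum_k\pi^kF_t^k$. Then $h(\bQ,\bQ')\le\sqrt{2/n}$ and, on the event of Theorem~\ref{thm:main},
\[
\KL(\bP\|\bQ')\le\KL(\bP\|\bF^k)+2\Bigl(1+\ln\frac n{\pi^k}\Bigr)\epsilon_k^2
\qquad\text{for all $k$.}
\]
In the batch setting the same bounds hold for the average of the $Q_t'$.
\end{proposition}

\subsection{Batch Setting: Uncountable Models}

Suppose that a model has a Hellinger $\epsilon$-net of size $e^{H(\epsilon)}$, and that $n\epsilon^2\ge H(\epsilon)+\ln^2(n+2)+\ln(1/\delta)$. Moving from a member of the model to the net changes $D'$ by at most $m_{D'}(\epsilon)$. Running the forecaster on the net therefore attains every frontier relative to the whole model, with $\epsilon_k=O(\epsilon)$. For polynomial entropy the term $\ln^2(n+2)$ is negligible, and we obtain the usual rate defined by $n\epsilon^2\asymp H(\epsilon)$.

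\subsection{Online Setting: Dependent Data}

Let the candidates be sequence models, such as Markov chains, or conditional densities evaluated at covariates chosen by an adversary. Write $x_k=\frac1n\sum_t\TV(P_t,F_t^k)$. The computations above give, for all $k$,
\begin{align*}
\frac1n\sum_{t=1}^n\TV(P_t,Q_t)&\le2x_k-x_k^2+3\epsilon_k,\\
\Bigl(\sum_{t=1}^nh(P_t,Q_t)^2\Bigr)^{1/2}&\le\Bigl(2\sum_{t=1}^nh(P_t,F_t^k)^2\Bigr)^{1/2}+30\sqrt{K_k}.
\end{align*}
No stationarity, mixing or bound on likelihood ratios is required.

\section{Proof of Main Result}\label{sec:proof}

We first define the forecaster and prove a second-order bound for a family of monotone tests. We then exhibit a test that satisfies a Bernstein condition, and conclude that a small Hellinger perturbation of $\bP$ is calibrated in a one-sided sense. A rearrangement argument turns one-sided calibration into Definition~\ref{def:calibrated}. Divergences enter only in this last step.

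\subsection{The Staircase Forecaster}\label{sec:algorithm}

For $u\in[0,1]$ and $j\in\{0,\dots,n\}$ let $\lambda_j(u)=\max\{0,1-|nu-j|\}$. These are the probabilities for unbiased rounding of $u$ to a multiple of $1/n$:
\begin{equation}\label{eq:rounding}
\sum_j\lambda_j(u)=1,\qquad
\sum_j\lambda_j(u)\frac jn=u,\qquad
\sum_j\lambda_j(u)\Bigl|\frac jn-u\Bigr|\le\frac1{2n}.
\end{equation}
Let $I=\lceil\frac12\log_2n\rceil$. A \emph{staircase} is a nondecreasing sequence $A=(A_0,\dots,A_n)$ with entries in $\{0,\pm1,\pm\frac12,\dots,\pm2^{-I}\}$. It is determined by how many entries it has below each of the $2I+2$ largest values. The set $\cA$ of staircases therefore satisfies
\begin{equation}\label{eq:count}
\ln|\cA|\le(2I+2)\ln(n+2)\le(4+\log_2n)\ln(n+2).
\end{equation}
We interpolate by setting $A(u)=\sum_j\lambda_j(u)A_j$ and $A^{(2)}(u)=\sum_j\lambda_j(u)A_j^2$.

In round $t$ we compare candidate $k$ with the forecast through $u_t^k=f_t^k/(f_t^k+q_t)$, where $0/0=0$. The test $(k,A)$ has gain and second-order term
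\[
r_t^{k,A}=A(u_t^k(y_t))-\int A(u_t^k)\dif Q_t,
\qquad
v_t^{k,A}=A^{(2)}(u_t^k(y_t))+\int A^{(2)}(u_t^k)\dif Q_t .
\]
It gains when outcomes favor the candidate more than the forecast expects them to. With $\eta=1/10$, we maintain the probability weights
\[
w_t^{k,A}\propto\pi^k\exp\Bigl(\sum_{s<t}X_s^{k,A}\Bigr),
\qquad\text{where}\qquad
X_s^{k,A}=\eta r_s^{k,A}-2\eta^2v_s^{k,A}.
\]
This is a version of the second-order potential of \citet{KvE15} with a single learning rate. The forecast makes the weighted average of the tests constant on its support:
\begin{equation}\label{eq:forecast}
\begin{aligned}
q_t(y)&=\min\{x\ge0:\Phi_t(x,y)\le\tau_t\},\\
\Phi_t(x,y)&=\sum_{k,A}w_t^{k,A}\Bigl(A\Bigl(\frac{f_t^k(y)}{f_t^k(y)+x}\Bigr)-A_0\Bigr).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:exists}
There is exactly one $\tau_t>0$ for which \eqref{eq:forecast} is a probability density. With this choice, $\sum_{k,A}w_t^{k,A}r_t^{k,A}\le0$ for every outcome $y_t$.
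\end{lemma}

The proof is in Appendix~\ref{app:exists}. The staircases need not be enumerated. The exponent of $w_t^{k,A}$ is a sum of terms that each involve one entry $A_j$. As in online isotonic regression \citep{KKM16}, a forward and a backward pass therefore compute the vector $\sum_Aw_t^{k,A}A$ in $O(n\log n)$ operations per candidate. The remaining work consists of monotone root finding and integration against $\mu$, whose cost depends on how the candidates are represented.

\subsection{A Second-order Bound for All Tests}

\begin{lemma}\label{lem:second}
With probability at least $1-\delta$, for all $k$ and all $A\in\cA$,
\[
\sum_{t=1}^n\ex\Bigl[r_t^{k,A}-\tfrac12v_t^{k,A}\Bigm|\cG_{t-1}\Bigr]\le20K_k .
\]
\end{lemma}

\begin{proof}
We drop indices where possible. We have $|r|\le2$ and $0\le v\le2$, and Jensen's inequality gives $r^2\le2v$. The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$ \citep{CMS07} now yields $e^X\le1+\eta r$. By Lemma~\ref{lem:exists}, the potential $\sum_{k,A}\frac{\pi^k}{|\cA|}\exp(\sum_{s\le t}X_s^{k,A})$ never increases. It starts at $1$, so on every sequence of outcomes
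\begin{equation}\label{eq:individual}
\sum_{t=1}^nX_t^{k,A}\le\ln\frac{|\cA|}{\pi^k}.
\end{equation}

We pass to conditional expectations with an exponential stochastic inequality in the sense of \citet{KGvE16}. Since $v\le\sqrt{2v}$, we have $|X|\le\eta(1+2\eta)\sqrt{2v}\le1$. Hence
\[
e^{-X}\le1-X+X^2\le1-\eta r+4.88\,\eta^2v\le1-\eta\bigl(r-\tfrac12v\bigr).
\]
Thus $Z_t=\eta\ex[r_t-\frac12v_t\mid\cG_{t-1}]-X_t$ satisfies $\ex[e^{Z_t}\mid\cG_{t-1}]\le1$, and by iterating $\ex e^{\sum_tZ_t}\le1$. By Markov's inequality, $\sum_tZ_t\le\ln\frac{|\cA|}{\pi^k\delta}$ except with probability $\delta\pi^k/|\cA|$. Take a union bound over $(k,A)$, add \eqref{eq:individual}, use \eqref{eq:count} and divide by $\eta$.
\end{proof}

This is the event of Theorem~\ref{thm:main}. The rest of the argument is deterministic. We fix a run in this event and a candidate $k$, and omit $k$ from the notation.

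\subsection{From a Bernstein Condition to a Small Perturbation}\label{sec:perturb}

Let $M=\bF+\bQ$ and $u(t,y)=u_t^k(y)$, so that $\mathrm d\bF=u\dif M$ and $\mathrm d\bQ=(1-u)\dif M$. We attach to each point of $\Omega$ a random \emph{level} $j$, drawn with probability $\lambda_j(u)$. This kernel turns $\bP,\bQ,\bF,M$ into measures $\tilde P,\tilde Q,\tilde F,\tilde M$ on $\Omega\times\{0,\dots,n\}$. On that space define
\[
\mathrm dF_1=\frac jn\dif\tilde M
\qquad\text{and}\qquad
\mathrm dQ_1=\Bigl(1-\frac jn\Bigr)\dif\tilde M .
\]
By \eqref{eq:rounding}, forgetting the level maps $F_1$ to $\bF$ and $Q_1$ to $\bQ$. Since $M$ has mass $2$, we also get
\begin{equation}\label{eq:close}
\|F_1-\tilde F\|_1=\|Q_1-\tilde Q\|_1\le\frac1n .
\end{equation}

\begin{lemma}\label{lem:perturb}
There is a distribution $P_1$ with $h(\tilde P,P_1)^2\le82K/n$ such that
\begin{equation}\label{eq:dominance}
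P_1(\mathrm{level}\ge j)\le Q_1(\mathrm{level}\ge j)\qquad\text{for all $j$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar p_j$ and $\bar q_j$ be the masses of level $j$ under $\tilde P$ and $Q_1$, and let $\sigma_j=\bar p_j+\bar q_j$. For a staircase $A$ put
\[
R(A)=\sum_j(\bar p_j-\bar q_j)A_j
\qquad\text{and}\qquad
V(A)=\sum_j\sigma_jA_j^2 .
\]
With the level masses of $\tilde Q$ in place of $\bar q_j$, the quantity $n(R-V/2)$ would be exactly the sum in Lemma~\ref{lem:second}. As $|A_j+A_j^2/2|\le3/2$, it follows from \eqref{eq:close} that
\begin{equation}\label{eq:RV}
R(A)-\tfrac12V(A)\le\frac{20K+3/2}{n}\qquad\text{for all $A\in\cA$.}
\end{equation}

\emph{The perturbation.} We use isotonic regression \citep{BBBB72}. Consider the greatest convex minorant of the points $\bigl(\sum_{i<j}\sigma_i,\ \sum_{i<j}(\bar p_i-\bar q_i)\bigr)$ for $j=0,\dots,n+1$. Its linear pieces divide the levels into consecutive blocks $B$ with $\sigma(B)>0$, whose slopes
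\[
s_B=\frac{\bar p(B)-\bar q(B)}{\sigma(B)}\in[-1,1]
\]
increase from block to block. All points lie on or above the minorant, so every final segment $U$ of a block $B$ has $\bar p(U)-\bar q(U)\le s_B\sigma(U)$. Equivalently,
\begin{equation}\label{eq:segment}
\bar q(B)\,\bar p(U)\le\bar p(B)\,\bar q(U).
\end{equation}
On the levels of $B$ let $P_1=\frac{\bar q(B)}{\bar p(B)}\tilde P$ if $\bar p(B)>0$, and $P_1=Q_1$ otherwise. Then $P_1$ and $Q_1$ give the same mass to every block, and by \eqref{eq:segment} $P_1$ gives no more mass than $Q_1$ to any final segment of a block. This proves \eqref{eq:dominance}. The cost is
\[
h(\tilde P,P_1)^2=\sum_B\bigl(\sqrt{\bar p(B)}-\sqrt{\bar q(B)}\bigr)^2\le\sum_B\sigma(B)s_B^2=:\Delta .
\]

\emph{The test.} For $j\in B$, let $A_j$ be $s_B$ rounded toward zero to an admissible staircase value. This $A$ is a staircase, and $R(A)=\sum_B\sum_{j\in B}\sigma_js_BA_j$. Since $A_j^2\le s_BA_j$, we have
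\[
V(A)\le R(A),
\]
which is a Bernstein condition with exponent and constant $1$ \citep{BM06}. Inserting it in \eqref{eq:RV} gives the fast rate $R(A)\le(40K+3)/n$. On the other hand, either $|A_j|\ge|s_B|/2$ or $|s_B|<2^{-I}\le n^{-1/2}$. In both cases $s_B^2\le2s_BA_j+1/n$. Therefore
\[
\Delta\le2R(A)+\frac2n\le\frac{80K+8}{n}\le\frac{82K}{n},
\]
where the last step uses $K\ge4$.
\end{proof}

The second-order term is what makes the perturbation small in Hellinger distance. A bound of order $\sqrt{K/n}$ on $R(A)$ would only give $h(\tilde P,P_1)=O((K/n)^{1/4})$.

\subsection{From One-sided to Exact Calibration}

Call a triple $(P,Q,F)$ on a finite set \emph{ordered} if the set is partitioned into levels $Z_0,\dots,Z_n$ such that, for all $j$,
\[
F=\tfrac jn(F+Q)\text{ on $Z_j$}
\qquad\text{and}\qquad
P(Z_j\cup\dots\cup Z_n)\le Q(Z_j\cup\dots\cup Z_n).
\]
We need the comparison theorem for dichotomies of \citet{Blackwell53}; see also \citet{Torgersen91}. It states that if two pairs of distributions on finite sets satisfy
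\begin{equation}\label{eq:blackwell}
\sum_z\bigl(F'(z)-\gamma P'(z)\bigr)_+\le\sum_z\bigl(F(z)-\gamma P(z)\bigr)_+\qquad\text{for all $\gamma\ge0$,}
\end{equation}
then some Markov kernel maps $P$ to $P'$ and $F$ to $F'$.

\begin{lemma}\label{lem:rearrange}
Let $(P,Q,F)$ be ordered. There is a calibrated triple $(P^*,Q^*,F^*)$ such that every regular $D$ satisfies
\[
D(P^*,Q^*)=D(P,Q),\qquad D(P^*,F^*)\le D(P,F),\qquad D(Q,F)\le D(P,F).
\]
\end{lemma}

\begin{proof}
For the third claim, fix $\gamma\ge0$ and let $U$ be the union of the levels with $j>\gamma(n-j)$. Then
\[
\sum_z(F-\gamma Q)_+=F(U)-\gamma Q(U)\le F(U)-\gamma P(U)\le\sum_z(F-\gamma P)_+,
\]
so \eqref{eq:blackwell} applies.

For the first two claims let $e_j=P(Z_j)-Q(Z_j)$. These numbers sum to zero, and their initial partial sums are nonnegative. On $Z_n$ we have $Q=0$, hence $P=0$ and $e_n=0$. On $Z_j$ with $j<n$ we have $F=c_jQ$, where $c_j=j/(n-j)$ is increasing in $j$. If all $e_j$ vanish, then the triple is calibrated with the levels as cells. Otherwise we carve out a new cell as follows.

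Let $i$ be the first level with $e_i\ne0$, so that $e_i>0$. Let $j>i$ be the first level with $e_j<0$, and put $e=\min\{e_i,-e_j\}$. The points of $Z_i$ where $P>Q$ carry a total excess of at least $e$. Split each of them in two, in the same proportion under all three distributions, so that the first halves form a set $H$ with $P(H)-Q(H)=e$. In the same way, obtain from the points of $Z_j$ where $P<Q$ a set $G$ with $Q(G)-P(G)=e$. Splitting can be undone by merging, so it changes no regular divergence.

The set $C=H\cup G$ has $P(C)=Q(C)>0$. Let $c=F(C)/Q(C)\in[c_i,c_j]$, and define $F'=cQ$ on $C$ and $F'=F$ elsewhere. Then $F'(C)=F(C)$, and
\[
F\le F'\le cP\quad\text{on $H$},\qquad F\ge F'\ge cP\quad\text{on $G$}.
\]
If $\gamma\ge c$, then only $G$ contributes to $\sum_C(F'-\gamma P)_+$, so this sum is at most $\sum_C(F-\gamma P)_+$. If $\gamma\le c$, then only $H$ contributes to $\sum_C(\gamma P-F')_+$, so this sum is at most $\sum_C(\gamma P-F)_+$. Because $F'(C)=F(C)$, the two inequalities are equivalent for each $\gamma$. Hence \eqref{eq:blackwell} holds with $P'=P$, and $D(P,F')\le D(P,F)$.

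Replace $F$ by $F'$, declare $C$ a cell, and remove it from the levels. This lowers the partial sums ending at $i,\dots,j-1$, which were at least $e_i$, by $e$. The other partial sums are unchanged, so all remain nonnegative. At least one of $e_i$ and $e_j$ has become zero. After finitely many such steps all $e_j$ vanish. The new cells together with what remains of the levels then make the triple calibrated, and $P$ and $Q$ have only been split.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to pass to a finite set. Fix a small $\zeta>0$ and let $\Lambda=P_1+Q_1+F_1$. Partition each level into finitely many parts, on each of which the densities of $P_1$, $Q_1$ and $F_1$ with respect to $\Lambda$ vary by at most $\zeta^2/3$. Replacing these densities by their $\Lambda$-averages over the parts gives distributions $P_2,Q_2,F_2$, each within Hellinger distance $\zeta$ of the original.

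Let $(P^\circ,Q^\circ,F^\circ)$ be the vectors of masses of the parts. This triple is ordered by \eqref{eq:dominance}. Within each part, $P_2$, $Q_2$ and $F_2$ are all proportional to $\Lambda$. So there are kernels that map $(P_2,Q_2,F_2)$ to $(P^\circ,Q^\circ,F^\circ)$ and back, and regular divergences agree on the two triples.

By Lemma~\ref{lem:perturb}, \eqref{eq:close} and $K\ge4$, for small enough $\zeta$ both $h(\tilde P,P_2)+h(Q_1,Q_2)$ and $h(\tilde P,P_2)+h(\tilde F,F_2)$ are at most
\[
\sqrt{82K/n}+n^{-1/2}+2\zeta\le\epsilon .
\]
Apply Lemma~\ref{lem:rearrange} to $(P^\circ,Q^\circ,F^\circ)$. Condition~\ref{cond:regular} gives
\begin{align*}
D(\bP,\bQ)&\le D(\tilde P,Q_1)\le D(P_2,Q_2)+m_D(\epsilon)=D(P^*,Q^*)+m_D(\epsilon),\\
D'(P^*,F^*)&\le D'(P_2,F_2)\le D'(\tilde P,\tilde F)+m_{D'}(\epsilon)\le D'(\bP,\bF)+m_{D'}(\epsilon).
\end{align*}
As $(P^*,Q^*,F^*)$ is calibrated, these two lines prove \eqref{eq:main}. Similarly,
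\[
D(\bQ,\bF)\le D(Q_1,F_1)\le D(Q^\circ,F^\circ)+m_D(2\zeta),
\]
and $D(Q^\circ,F^\circ)\le D(P^\circ,F^\circ)\le D(\bP,\bF)+m_D(\epsilon)$. Letting $\zeta\to0$ proves \eqref{eq:closer}.

In the batch setting, forgetting the round maps $(\bP,\bQ,\bF^k)$ to $(P,\hat Q,F^k)$, and attaching an independent uniform round maps $(P,F^k)$ to $(\bP,\bF^k)$. The batch claims follow by data processing.\qed

\section{Conclusion}

We have shown that a density estimator does not need to know how it will be judged. For every pair of regular divergences, the best oracle inequality for general finite classes is the worst case over calibrated triples, and the Staircase forecaster attains all of these inequalities in a single run, also on dependent data. We do not know whether the additive $\ln^2n$ in \eqref{eq:eps} is necessary for a simultaneous guarantee.

\appendix

\section{Proof of Lemma~\ref{lem:exists}}\label{app:exists}

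\begin{proof}
Drop the index $t$, and let $\bar f=\sum_{k,A}w^{k,A}f^k$, which is a probability density. By dominated convergence, $\Phi(\cdot,y)$ is continuous on $[0,\infty)$. Every staircase is nondecreasing and $2n$-Lipschitz, so
\[
0\le\Phi(x,y)\le2n\bar f(y)/x\qquad\text{for $x>0$.}
\]
Dominated convergence also gives $\Phi(x,y)\to0$ as $x\to\infty$. All weights are positive, and on every grid interval some staircase rises. Hence $\sum_Aw^{k,A}A(\cdot)$ is strictly increasing for each $k$. It follows that $\Phi(\cdot,y)$ is positive and strictly decreasing if $\bar f(y)>0$. If $\bar f(y)=0$, it vanishes identically.

For $\tau>0$ let $q^\tau(y)=\min\{x\ge0:\Phi(x,y)\le\tau\}$. By the above, $q^\tau(y)$ is continuous and nonincreasing in $\tau$, strictly decreasing while it is positive, and at most $2n\bar f(y)/\tau$. Where $\bar f(y)>0$, it tends to infinity as $\tau\to0$. By dominated and monotone convergence, $\int q^\tau\dif\mu$ decreases continuously from $\infty$ to $0$, and it does so strictly while positive. So it equals $1$ for exactly one $\tau$.

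For this $\tau$ and $q=q^\tau$, we have $\Phi(q(y),y)\le\tau$ for all $y$, with equality where $q(y)>0$. Therefore
\[
\sum_{k,A}w^{k,A}r^{k,A}=\Phi(q(y_t),y_t)-\int\Phi(q(y),y)\,q(y)\dif\mu(y)\le\tau-\tau=0.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide a calibrated triple in the sample space so that $Q$ becomes the uniform distribution. As in the lower bounds of \citet{CDSS14} and \citet{BKM19}, the truth fluctuates on a scale too fine for the sample to reveal.

\begin{proof}
Choose a calibrated triple on a finite set $Z$ with $D'(P,F)\le x$ and $D(P,Q)\ge\omega_{D,D'}(x)-\zeta/3$. On its $j$th cell $C_j$ we can write
\[
P=c_jP_j,\qquad Q=c_jQ_j,\qquad F=d_jQ_j,
\]
where $c$ and $d$ are probability vectors and $P_j,Q_j$ are distributions on $C_j$. Perturb $c$ and the $Q_j$ so that all their entries are positive multiples of $1/s$ for some integer $s$. By continuity this can be done with
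\[
D'(P,F)\le x+\zeta
\qquad\text{and}\qquad
D(P,Q)\ge\omega_{D,D'}(x)-2\zeta/3 .
\]
Let $\mathbb Z_s$ be the integers modulo $s$. Fix a map $\alpha$ from $\mathbb Z_s$ to the cell indices that sends the uniform distribution to $c$, and maps $\beta_j:\mathbb Z_s\to C_j$ that send it to $Q_j$.

\emph{The candidates.} Let $M$ be a large integer, to be chosen independently of $n$. The sample space is $\{1,\dots,M\}\times\mathbb Z_s\times[0,1)$ with the uniform distribution $\mu$, which may be identified with $[0,1)$. We call the first coordinate the row. For every $\theta\in\mathbb Z_s^M$ there is a candidate $F^\theta$. Its density at $(i,v,\cdot)$ is $d_j/c_j$, where $j=\alpha(v+\theta_i)$.

\emph{The targets.} Given $n$, cut $[0,1)$ into equal intervals labeled by $(l,z)\in\{1,\dots,n^2\}\times\mathbb Z_s$. A \emph{block} consists of all points with given $(i,l)$. For shifts $\xi_{i,l}\in\mathbb Z_s$, define a map $T$ from the sample space to $Z$ by
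\[
T(i,v,l,z)=\beta_j(z+\xi_{i,l}),\qquad\text{where } j=\alpha(v+\theta_i).
\]
Let $P^{\theta,\xi}$ have density $P(T)/Q(T)=P_j(T)/Q_j(T)$. Under the uniform distribution on any block, $T$ has law $Q$. So every block has mass $1/(Mn^2)$ under $P^{\theta,\xi}$, and $T$ maps $P^{\theta,\xi}$ to $P$. The density of $F^\theta$ is $F(T)/Q(T)$. Hence the kernel that draws from $\mu$ conditionally on the value of $T$ maps $(P,F)$ to $(P^{\theta,\xi},F^\theta)$, and
\[
D'(P^{\theta,\xi},F^\theta)\le x+\zeta\qquad\text{for all $\theta$ and $\xi$.}
\]

\emph{What the sample reveals.} Draw all $\theta_i$ and $\xi_{i,l}$ independently and uniformly, and then draw the sample from $P^{\theta,\xi}$. The blocks of the sample points are i.i.d.\ uniform and independent of $(\theta,\xi)$. They are distinct with probability at least $1-1/M$. Condition on such a sequence of distinct blocks. For every $\theta$, averaging the density $P_j(T)/Q_j(T)$ at a point over the shift of its block gives $1$. So, given $\theta$ and the shifts of the unvisited blocks, the sample points are independent and uniform in their blocks. Consequently, conditionally on the sample and on $\hat Q$, the variables $\theta_i$ and the shifts of the unvisited blocks are still independent and uniform.

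\emph{The error.} Let $E$ be the union of the visited blocks and of the rows with $\hat Q$-mass above $M^{-1/2}$. There are at most $\sqrt M$ such rows, so $P^{\theta,\xi}(E)\le M^{-1}+M^{-1/2}$. Let $W$ be the kernel that outputs $T(y)$ for $y\notin E$ and a fresh draw from $Q$ for $y\in E$. Then
\[
\TV(P^{\theta,\xi}W,P)\le2M^{-1/2}.
\]
For every $a\in Z$,
\[
(\hat QW)(a)-Q(a)=\sum_{i=1}^M\int_{\text{row }i\,\setminus E}\bigl(\mathbf 1\{T(y)=a\}-Q(a)\bigr)\,\hat Q(\mathrm dy).
\]
Conditionally, the terms of this sum are independent. They have mean zero, because $T(y)$ has law $Q$ for each fixed $y\notin E$. The $i$th term is bounded in absolute value by $\hat Q(\text{row }i\setminus E)\le M^{-1/2}$, and these bounds sum to at most $1$. The variance of the sum is therefore at most $M^{-1/2}$.

By Chebyshev's inequality and a union bound, $\|\hat QW-Q\|_1\le|Z|M^{-1/8}$ with overall probability at least $1-M^{-1}-|Z|M^{-1/4}$. If $M$ is large enough in terms of $|Z|$, $\zeta$ and $m_D$, it follows that with probability at least $1-\zeta$
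\[
D(P^{\theta,\xi},\hat Q)\ge D(P^{\theta,\xi}W,\hat QW)\ge D(P,Q)-\zeta/3\ge\omega_{D,D'}(x)-\zeta .
\]
This probability is an average over $(\theta,\xi)$, so it is attained or exceeded by some fixed $(\theta,\xi)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:kl}}\label{app:kl}

\begin{proof}
The first claim follows from $h(\bQ,\bQ')^2\le\|\bQ-\bQ'\|_1\le2/n$. For the second, use the notation of Section~\ref{sec:perturb}, and assume that $\KL(\bP\|\bF)$ is finite. Put $\Gamma=n/\pi^k$ and $c=2+2\ln\Gamma$. For $u>0$ define the nondecreasing functions
\[
\ell(u)=\ln\min\Bigl\{\frac u{(1-u)_+},\,\Gamma\Bigr\}
\qquad\text{and}\qquad
\varphi(u)=\min\bigl\{e^{\ell(u)}-1,\ 2\ln\Gamma\bigr\}.
\]
Since $q_t'\ge(1-1/n)q_t$ and $q_t'\ge f_t^k/\Gamma$, we have $\ln(f_t^k/q_t')\le\ell(u)+2/n$, and so
\begin{equation}\label{eq:kl}
\KL(\bP\|\bQ')\le\KL(\bP\|\bF)+\int\ell(u)\dif\bP+\frac2n .
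\end{equation}

We claim that $\ell x^2\le\varphi y^2+c(x-y)^2$ for all real $x,y$, where $\ell$ and $\varphi$ are evaluated at the same point. As $c>\ell$, this quadratic inequality is equivalent to $\ell\varphi\le c(\varphi-\ell)$. There are three cases.
\begin{itemize}
\item If $\varphi=2\ln\Gamma$, it holds because $\varphi-\ell\ge\varphi/2$ and $\ell\le c/2$.
\item If $\varphi=e^\ell-1$ and $\ell\ge0$, then $\ell^2\le2(\varphi-\ell)$, which gives $\ell\varphi\le(\ell+2)(\varphi-\ell)$.
\item If $\ell<0$, then $(2-\ell)e^\ell\ge2+\ell$, which rearranges to $\ell\varphi\le2(\varphi-\ell)$.
\end{itemize}

Let $u_j=(j+1)/n$, and note that $u\le u_j\le u+2/n$ whenever $\lambda_j(u)>0$. Let $\bar p_j'$ be the level masses of $P_1$. We apply the claim with $x^2=\bar p_j$ and $y^2=\bar p_j'$, and then both parts of Lemma~\ref{lem:perturb}:
\begin{align*}
\int\ell(u)\dif\bP
&\le\sum_j\bar p_j\ell(u_j)
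\le\sum_j\bar p_j'\varphi(u_j)+\frac{82cK}n\\
&\le\sum_j\bar q_j\varphi(u_j)+\frac{82cK}n
\le\int\varphi\Bigl(u+\frac2n\Bigr)\dif\bQ+\frac{82cK}n .
\end{align*}

Finally, with $u'=u+2/n$ we have
\[
(1-u)\varphi(u')\le2u'-1+\frac{4\ln\Gamma}n=2u-1+\frac{2c}n .
\]
For $u'<1$ this follows from $(1-u')\varphi(u')\le2u'-1$ and $\varphi\le2\ln\Gamma$. For $u'\ge1$ it follows from $1-u\le2/n$. Integrate against $M$, which has mass $2$ and satisfies $\int(2u-1)\dif M=0$, to get $\int\varphi(u')\dif\bQ\le4c/n$. Since $c\ge2$, the last two terms of \eqref{eq:kl} sum to at most $c(82K+5)/n\le c\epsilon^2$, as required. The batch claims follow by data processing.
\end{proof}

\end{document}
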